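# Block Size and the Underrelaxation Needed by Kaczmarz's Method in Its Best Cyclic Order

Claude

*Autonomous unpublished manuscript*

**Summary.** An inconsistent linear system is split into $M$ blocks of $L\le M$ orthonormal rows, and the block-Kaczmarz method is run in a fixed cyclic order with a constant relaxation parameter $\lambda$. For $\lambda\le1$ we construct systems on which *every* order gives a limit whose squared residual has a relative excess of at least $c\lambda^2M\min(L,1+\lambda^2L^2)$ over the minimum. Conversely, on every such system, whatever its conditioning, the mean excess for a random order is at most of this size, up to a power of $\log M$. The two bounds agree up to a constant depending only on $\delta>0$ if $L\ge M^\delta$ or $\lambda\le M^{-\delta}$. Hence, as $M\to\infty$, the worst-case excess for the best order tends to zero exactly when $\lambda=o(\min(M^{-1/2},M^{-1/4}L^{-1/2}))$. For Kaczmarz's original method with $m$ equations the condition is $\lambda=o(m^{-1/2})$.

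*Subject Classifications:* AMS: 65F10, 65F20, 60B20.

## 1. Introduction

Consider an inconsistent system of linear equations

$$Ax=b, \tag{1.1}$$

made up of $M$ blocks $A_ix=b_i$ with $A_i\in\mathbb R^{L\times n}$. Unless stated otherwise, we assume that

$$A_iA_i^T=I,\qquad M\ge3,\qquad 1\le L\le M. \tag{1.2}$$

An *order* is a permutation $\pi$ of the blocks. For $0<\lambda<2$, the block-Kaczmarz method in this order is

$$x^{k+1}=x^k+\lambda A_i^T(b_i-A_ix^k),\qquad i=\pi(k\bmod M+1). \tag{1.3}$$

The case $L=1$ is Kaczmarz's method with relaxation. By the work of Tanabe [14] and Eggermont et al. [6], each subsequence $\{x^{kM+a}\}_{k\ge0}$ converges. The limits form the *limit cycle*, and we write $x_\pi$ for the limit with $a=0$. Censor, Eggermont and Gordon [2] proved that $x_\pi$ tends to a least squares solution as $\lambda\to0$. Later developments are reviewed in [3].

The proof in [2] gives an error $O(\lambda)$ with a constant that depends on the conditioning of $A$. We ask how small $\lambda$ has to be in terms of $M$ and $L$ alone. With $r=b-AA^\dagger b$, we measure the error of $x$ by its *excess*

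$$\mathcal E(x)=\frac{\|b-Ax\|^2-\|r\|^2}{\|r\|^2}=\frac{\|A(x-A^\dagger b)\|^2}{\|r\|^2}. \tag{1.4}$$

A poor order requires $\lambda=o(1/M)$. For example, $M/2$ equations $x=1$ followed by $M/2$ equations $x=-1$ give the excess $(1-\theta)^2/(1+\theta)^2$, where $\theta=(1-\lambda)^{M/2}$; compare Safran and Shamir [12]. But the order is at the user's disposal. We therefore study

$$\mathcal E_{\rm best}=\sup_{n,A,b}\ \min_\pi\mathcal E(x_\pi),\qquad \mathcal E_{\rm rand}=\sup_{n,A,b}\ \mathbb E_\pi\,\mathcal E(x_\pi) \tag{1.5}$$

as functions of $M$, $L$ and $\lambda$. In the first quantity the order may depend on all the data. In the second it is drawn uniformly, once, and then kept.

The influence of the order on the *speed* of convergence for consistent systems has been studied by Oswald and Zhou [10] and by Yu and Diakonikolas [18]. The results closest to (1.5) come from the theory of shuffled gradient methods. A theorem of Mishchenko et al. [9, Theorem 3] implies $\mathcal E_{\rm rand}=O(\lambda^2M)$, but only for $\lambda\le1/(\sqrt2M)$. For larger steps in one random order there are bounds that require strongly convex summands [9] or commuting Hessians [13]. Neither condition holds for (1.3) in general. Liu [8] recently removed the restriction $\lambda=O(1/M)$ when a *new* order is drawn in every cycle. For $\lambda\le1$ his bound on the long-run mean excess of the averaged iterate is $O(\min(\lambda,\lambda^2M))$; see Chen and Zhang [5] for the last iterate. Lower bounds valid for all orders were given by Rajput et al. [11] and Cha et al. [4]. They concern the rate in the number of cycles and do not involve the block size.

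We find that the block size is decisive. Put

$$\mu=\frac{2\lambda}{2-\lambda},\qquad \varphi(L)=\min(L,\,1+\mu^2L^2),\qquad L_*=(L+\log^2M)\Big(\frac{\log M}{\log 2L}\Big)^2 .$$

Under (1.2), for all $0<\lambda<2$, we prove that

$$c\,\mu^2M\,\varphi(L)\ \le\ \mathcal E_{\rm best}\ \le\ \mathcal E_{\rm rand}\ \le\ C\,\mu^2M\,\varphi(L_*). \tag{1.6}$$

The two sides differ by at most a factor $C\log^8M$, and by a constant factor in the range that decides whether the excess tends to zero. For single rows, $\lambda=o(M^{-1/2})$ is sufficient after one shuffle, and no choice of order permits more in the worst case. This remains true for blocks of up to $\sqrt M$ rows. Larger blocks require stronger underrelaxation.

The paper is arranged as follows. Section 2 expresses the limit through a skew-symmetric matrix. Section 3 constructs the systems for the lower bound, and Sect. 4 proves the upper bound. Section 5 derives the threshold for $\lambda$ and treats blocks whose rows are not orthonormal.

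As to notation, $c$ and $C$ are positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The symbols $A^\dagger$, $A^*$ and $\mathcal N(A)$ denote the Moore-Penrose inverse, conjugate transpose and nullspace. The vector of ones is $\mathbf 1$, and $j\prec i$ means that block $j$ precedes block $i$.

## 2. Matrix Representation of the Limit

Kaczmarz's method is SOR applied to $AA^T$; see Björck and Elfving [1]. We need the form that this familiar fact takes on the limit cycle.

Let $P$ be the orthogonal projector onto $\mathcal N(A^T)$, so that $r=Pb$. For a given order, let $S_0$ be the $M\times M$ matrix whose $(i,j)$ entry is $1/2$ if $j\prec i$, is $-1/2$ if $i\prec j$, and is $0$ if $i=j$. Let $S$ be the skew-symmetric matrix with blocks $(S_0)_{ij}A_iA_j^T$.

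**Lemma 1.** *The equation*

$$y+\mu PSy=r,\qquad y\in\mathcal N(A^T), \tag{2.1}$$

*has a unique solution, and*

$$\|y-r\|^2=\langle r,r-y\rangle=\|r\|^2-\|y\|^2. \tag{2.2}$$

*Let $\xi_a$, $0\le a\le M$, be the sum of the vectors $A_j^Ty_j$ over the first $a$ blocks. The limit cycle consists of the points $x_\pi+\mu\xi_a$, and for every $\xi\in\mathbb R^n$,*

$$\mathcal E(x_\pi+\mu\xi)=\mu^2\,\frac{\|(I-P)(Sy-A\xi)\|^2}{\|r\|^2}. \tag{2.3}$$

*Proof.* Run one cycle from $x_\pi$, and let $d_i$ be the residual of block $i$ just before that block is used. The cycle closes, so $A^Td=0$. Consequently

$$b_i-A_ix_\pi=d_i+\lambda\sum_{j\prec i}A_iA_j^Td_j=(1-\lambda/2)\,d_i+\lambda(Sd)_i .$$

Put $y=(1-\lambda/2)d$. Then $\lambda d=\mu y$, which gives the points of the cycle, and

$$b-Ax_\pi=(I+\mu S)y. \tag{2.4}$$

Applying $P$ gives (2.1). Since $\mathcal E(x)=\|(I-P)(b-Ax)\|^2/\|r\|^2$, we also get (2.3). Skew-symmetry shows that every solution of (2.1) satisfies $\langle y,r\rangle=\|y\|^2$. This implies (2.2), and the same argument for the homogeneous equation gives uniqueness. □

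In particular, the excess depends only on $b$, on $\lambda$, on the order and on the products $A_iA_j^T$.

## 3. Systems for Which Every Order Is Bad

This section proves the lower bound in (1.6). The bound persists if the limit cycle is averaged.

**Theorem 1.** *Let $M\ge3$, $1\le L\le M$ and $0<\lambda<2$. There is an inconsistent system satisfying (1.2) such that, for every order and every point $x$ in the convex hull of the corresponding limit cycle,*

$$\mathcal E(x)\ge c\,\mu^2M\,\varphi(L). \tag{3.1}$$

The proof takes three lemmas. In this section we identify a vector of $\mathbb R^{LM}$ with the $M\times L$ matrix whose rows are its blocks. Distances between such matrices are taken in the Frobenius norm.

The first lemma shows that nearly parallel blocks allow us to prescribe $\mathcal N(A^T)$.

**Lemma 2.** *Let $\mathcal N$ be a space of $M\times L$ matrices with zero column sums, let $P_0$ be the orthogonal projector onto it, and let $0\ne r_0\in\mathcal N$. Let $\delta>0$, and suppose that for every order the solution $y\in\mathcal N$ of*

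$$y+\mu P_0(S_0y)=r_0 \tag{3.2}$$

*satisfies*

$$\operatorname{dist}(S_0y-\mathbf 1v^T,\mathcal N)^2\ge\delta\|r_0\|_F^2\qquad\text{for all }v\in\mathbb R^L .$$

*Then there is an inconsistent system satisfying (1.2) for which $\mathcal E\ge\mu^2\delta/2$ on the convex hull of the limit cycle of every order.*

*Proof.* Let $Z$ be a matrix with $LM$ rows whose columns span $\mathcal N^\perp$, and let $Z_i$ be its row blocks. For $\varepsilon>0$ put

$$D_i=(I+\varepsilon^2Z_iZ_i^T)^{1/2},\qquad A_i=D_i^{-1}[\,I,\ \varepsilon Z_i\,],\qquad b=r_0 .$$

Then $A_iA_i^T=I$ and $\mathcal N(A^T)=\operatorname{diag}(D_i)\,\mathcal N$. As $\varepsilon\to0$ we have $P\to P_0$, $r\to r_0$ and $A_iA_j^T\to I$. Hence the solution of (2.1) tends to that of (3.2), and $Sy$ tends to $S_0y$. Each $A\xi_a$ tends to a matrix with equal rows. There are finitely many orders and indices $a$, so (2.3) gives the assertion for small $\varepsilon$. □

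Next we choose $\mathcal N$ so that (3.2) can be solved for all orders at once. Put $\ell=\lfloor L/2\rfloor$ if $L\ge128$, and $\ell=1$ otherwise. Call $\ell$ of the blocks *special* and the other $q=M-\ell$ *ordinary*. Then $q\ge\max(2,M/2)$.

Let $R$ be the $M\times\ell$ matrix whose $k$th column has the entry $1$ at the $k$th special block, $-1/q$ at every ordinary block, and $0$ elsewhere. Thus

$$R^T\mathbf 1=0,\qquad T:=R^TR=I+\frac{\mathbf 1\mathbf 1^T}{q},\qquad I\preceq T\preceq2I,\qquad T^{-1}=I-\frac{\mathbf 1\mathbf 1^T}{M}. \tag{3.3}$$

The matrix $\hat R=RT^{-1/2}$ has orthonormal columns. Fix $w\in\mathbb R^M$ with $\mathbf 1^Tw=0$ and $\|w\|^2=\mu^2\ell(\ell-1)$, and define

$$r_0=[\,\hat R,\ w\,],\qquad \mathcal N=\operatorname{span}\{r_0\}\oplus\{[\,\hat RY,\ 0\,]:Y\in\mathbb R^{\ell\times\ell},\ Y^T=-Y\}. \tag{3.4}$$

These matrices are filled up to $L$ columns with zeros. If $\ell=1$, the column $w=0$ is omitted. The sum in (3.4) is orthogonal because $\operatorname{tr}Y=0$. Neither $r_0$ nor $\mathcal N$ depends on an order.

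For a given order put $K=R^TS_0R$ and $\hat K=T^{-1/2}KT^{-1/2}$. Number the special blocks as they occur, and let $f_j$ be the fraction of the ordinary blocks that precede the $j$th special block. Direct multiplication gives

$$K_{jk}=\tfrac12\operatorname{sgn}(j-k)-(f_j-f_k). \tag{3.5}$$

So $|K_{jk}|\le1/2$, and $\|\hat K\|_F^2\le\|K\|_F^2\le\ell(\ell-1)/4$.

**Lemma 3.** *For every order, the solution of (3.2) is*

$$y=\nu^{-1}[\,\hat R(I-\mu\hat K),\ w\,]$$

*for some $\nu$ with $1\le\nu\le5/4$.*

*Proof.* Let $y_0$ be the matrix in brackets. It lies in $\mathcal N$ because $\hat K$ is skew-symmetric. The matrix

$$\hat R^T(I+\mu S_0)\hat R(I-\mu\hat K)=I-\mu^2\hat K^2$$

is symmetric. Hence $(I+\mu S_0)y_0$ is orthogonal to the second summand in (3.4), and its projection onto $\mathcal N$ is a multiple $\nu r_0$. Taking the inner product with $y_0$ gives

$$\nu=\frac{\|y_0\|_F^2}{\|r_0\|_F^2}=1+\frac{\mu^2\|\hat K\|_F^2}{\ell+\mu^2\ell(\ell-1)}\le\frac54 .\qquad\square$$

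It remains to show that no order can keep the ordinary rows of $S_0y$ close together.

**Lemma 4.** *Let $i\prec i'$ be ordinary blocks whose ranks among the ordinary blocks differ by $\theta q$, where $1/4\le\theta\le3/4$. Then rows $i$ and $i'$ of $S_0\hat R(I-\mu\hat K)$ differ by a vector of squared length at least $c\,(\ell+\mu^2\ell^2(\ell-1))$.*

*Proof.* Row $i'$ minus row $i$ of $S_0$ is a vector $\chi^T$ that equals $1$ strictly between the two blocks, $1/2$ at both of them, and $0$ elsewhere. Suppose that $s$ special blocks lie between them. Then $\beta=R^T\chi$ has $s$ entries $1-\theta$ and $\ell-s$ entries $-\theta$.

The difference of the rows in question is the transpose of $(I+\mu\hat K)T^{-1/2}\beta$. By skew-symmetry and (3.3), its squared length is at least

$$\tfrac12\|\beta\|^2+\tfrac12\mu^2\|KT^{-1}\beta\|^2 .$$

Since $\|\beta\|^2\ge\ell/16$, this settles the case $\ell=1$. Otherwise $\ell\ge64$, and we must show that $F=KT^{-1}\beta$ satisfies $\|F\|^2\ge c\ell^3$.

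We make two reductions. Replacing $\chi$ by $\mathbf 1-\chi$ replaces the arc from $i$ to $i'$ by the complementary arc of the cycle. It changes $(\beta,s,\theta)$ into $(-\beta,\ell-s,1-\theta)$. We may therefore assume that $s\ge\theta\ell\ge16$. Next, moving the first block, say block $a$, to the end of the order adds $e_a\mathbf 1^T-\mathbf 1e_a^T$ to $S_0$, where $e_a$ is a coordinate vector. This leaves $K$ unchanged, by (3.3). We may therefore assume that the arc is an initial segment of the order. Its special blocks then have the numbers $1,\dots,s$, and $f_s-f_1\le\theta$.

By (3.3), the first $s$ entries of $T^{-1}\beta$ equal $1-\theta'$ and the others equal $-\theta'$, where

$$\theta'=\frac{\theta q+s}{M},\qquad 1-\theta'\ge\frac{(1-\theta)q}{M}\ge\frac18 .$$

For $j<j'\le s$, formula (3.5) and the inequality $s-\theta'\ell\le(1-\theta')s$ give

$$F_{j'}-F_j=(1-\theta')(j'-j)-(f_{j'}-f_j)(s-\theta'\ell)\ge(1-\theta')(j'-j-\theta s).$$

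Take $j\le s/16$ and $j'=s+1-j$. Then $F_{j'}-F_j\ge s/64$. These pairs are disjoint, so

$$\|F\|^2\ge\tfrac12\lfloor s/16\rfloor(s/64)^2\ge c\ell^3 .\qquad\square$$

We can now prove Theorem 1. In the first $\ell$ columns, every member of $\mathcal N$ has equal ordinary rows, and so does $\mathbf 1v^T$. For any vectors $u_1,\dots,u_q$,

$$\min_u\sum_i\|u_i-u\|^2=\frac1q\sum_{i<i'}\|u_i-u_{i'}\|^2 .$$

The interval $[q/4,3q/4]$ contains at least $q/3$ integers, and each of them is the rank difference of at least $q/4$ pairs. So Lemma 4 applies to at least $q^2/12$ pairs. Together with Lemma 3 this gives, for every order and every $v$,

$$\frac{\operatorname{dist}(S_0y-\mathbf 1v^T,\mathcal N)^2}{\|r_0\|_F^2}\ge c\,q\,\frac{1+\mu^2\ell(\ell-1)}{1+\mu^2(\ell-1)}\ge\frac c4\,q\,\varphi(\ell).$$

For the last step, distinguish whether $\mu^2(\ell-1)\le1$ or not. Finally, $q\ge M/2$ and $\varphi(\ell)\ge\varphi(L)/128$, so Lemma 2 yields (3.1). □

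## 4. The Effect of a Random Order

We now show that no system is much worse than those of Sect. 3.

**Theorem 2.** *For every inconsistent system satisfying (1.2) and every $0<\lambda<2$, a uniformly random order satisfies*

$$\mathbb E_\pi\,\mathcal E(x_\pi)\le C\,\mu^2M\,\varphi(L_*). \tag{4.1}$$

By (2.3), it suffices to bound $\mathbb E_\pi\|Sy\|^2$. The difficulty is that $y$ depends on the order. We shall write $PSP=PVJV^*P$, where $V$ has independent row blocks and $J$ is a discrete Hilbert transform. Equation (2.1) controls $PVJV^*y$. The matrix $J$ commutes with the mean of $V^*PV$, and this will let us control $V^*y$ itself.

In this section we use only Lemma 1 and the bound $\|A_i\|\le1$. We normalize $\|r\|=1$. After restricting $A$ to its row space, we may assume that $n\le LM$.

Let $Q=4M^2-1$ and $\omega=\exp(2\pi\mathrm i/Q)$. The function $\psi(t)=\frac12\operatorname{sgn}t-t/Q$, defined for integers $|t|<Q$, depends only on $t$ modulo $Q$. Its Fourier expansion is

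$$\psi(t)=\sum_k(-\mathrm i\operatorname{sgn}k)\,\sigma_k\,\omega^{kt},\qquad 0<\sigma_k=\frac{\cot(\pi|k|/Q)}{2Q}\le\frac1{2\pi|k|}. \tag{4.2}$$

Here and below, $k$ runs over $0<|k|<Q/2$. Put $\Lambda=\sum_k\sigma_k$, so that $\Lambda\le C\log M$.

Let $t_1,\dots,t_M$ be independent and uniform modulo $Q$. On vectors $z=(z_k)$ with $z_k\in\mathbb C^n$, define

$$V_iz=A_i\sum_k\sqrt{\sigma_k}\,\omega^{kt_i}z_k,\qquad (Jz)_k=(-\mathrm i\operatorname{sgn}k)z_k,\qquad |z|_\sigma^2=\sum_k\sigma_k\|z_k\|^2 .$$

Let $V$ have the row blocks $V_i$. The matrix $J$ is unitary, $J^*=-J$, and $VJV^*$ is the real skew-symmetric matrix with blocks $\psi(t_i-t_j)A_iA_j^T$. Define $y\in\mathcal N(A^T)$ and $z$ by

$$y+\mu PVJV^*y=r,\qquad z=V^*y. \tag{4.3}$$

By skew-symmetry, $y$ exists, is unique and satisfies (2.2), even if some of the $t_i$ coincide.

**Lemma 5.** *We have $|z|_\sigma^2\le M/4$ always, and*

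$$\mathbb E_\pi\,\mathcal E(x_\pi)\le4\mu^2(M+1)\,\mathbb E|z|_\sigma^2 .$$

*Proof.* The function

$$\xi(t)=\sum_j\psi(t-t_j)A_j^Ty_j=\sum_k\sqrt{\sigma_k}\,\omega^{kt}(Jz)_k$$

has mean zero and mean square $|z|_\sigma^2$ with respect to $t$. Since $|\psi|\le1/2$ and $\|y\|\le1$, the first assertion follows.

Take two more independent uniform times $t_0$ and $t_{M+1}$. Let $\mathcal D$ be the event that all $M+2$ times are distinct. Its probability is at least $1/2$, because $Q\ge(M+1)(M+2)$.

On $\mathcal D$, order the blocks by the representatives $t_i'\in\{1,\dots,Q-1\}$ of $t_i-t_0$. The blocks of $S-VJV^*$ are then $(t_i'-t_j')A_iA_j^T/Q$. Since $PA=0$, we have $PSP=PVJV^*P$. So $y$ is the solution of (2.1) for this order. From $A^Ty=0$ we also get

$$\xi(t_{M+1})-\xi(t_0)=\xi_a,$$

where $a$ is the number of blocks with $t_i'<t_{M+1}'$. Given $\mathcal D$, the order and the number $a\in\{0,\dots,M\}$ are independent and uniform. Therefore

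$$\mathbb E_\pi\sum_{a=0}^M\|\xi_a\|^2\le2(M+1)\,\mathbb E\|\xi(t_{M+1})-\xi(t_0)\|^2=4(M+1)\,\mathbb E|z|_\sigma^2 .$$

If block $i$ is in position $a$, then $(Sy)_i=A_i(\xi_{a-1}+\xi_a)/2$. Hence $\|Sy\|^2\le\sum_a\|\xi_a\|^2$, and (2.3) completes the proof. □

We shall use two inequalities from Tropp [15, Theorems 1.1 and 1.4]. Let $Y_j$ be independent random $d\times d$ matrices with $0\preceq Y_j\preceq\beta I$ and $\sum\mathbb EY_j\preceq\alpha I$. The matrix Chernoff and Bernstein inequalities give

$$\mathbb P\Big(\Big\|\sum Y_j\Big\|\ge x\Big)\le d\,(e\alpha/x)^{x/\beta}\qquad(x\ge e\alpha), \tag{4.4}$$

$$\mathbb P\Big(\Big\|\sum(Y_j-\mathbb EY_j)\Big\|\ge x\Big)\le2d\exp\Big(-\frac{x^2/2}{\alpha\beta+\beta x/3}\Big)\qquad(x>0). \tag{4.5}$$

We also need a form of the noncommutative Khintchine inequality that improves when its two variance parameters are far apart. Its proof follows the known argument by Gaussian integration by parts, for which see [16], but keeps the two parameters separate. For a random matrix $X$ write $[X]_p=(\mathbb E\|X\|^{2p})^{1/p}$.

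**Lemma 6.** *Let $p\ge2$ be an integer, let $\rho\ge p$, and put $\vartheta=1+p/\log\rho$. Let $X_j$ be finitely many independent complex random matrices of mean zero, with at most $e^p$ rows and at most $e^p$ columns. If $\sum\mathbb EX_j^*X_j\preceq\alpha I$, and $\sum X_jX_j^*\preceq\beta I$ almost surely, then*

$$\Big[\sum X_j\Big]_p\le C\vartheta\,(\alpha+\rho\beta).$$

*Proof.* We may assume that $\beta>0$. By symmetrization and Jensen's inequality, it suffices to bound $[X]_p$ for $X=\sum\zeta_jX_j$, where the $\zeta_j$ are independent standard complex Gaussian variables. Put

$$a_0=\alpha+\rho\beta,\qquad a=\max\Big(a_0,\Big\|\sum X_j^*X_j\Big\|\Big),\qquad Y=XX^*,\qquad Z=X^*X .$$

First fix the $X_j$. Integration by parts gives

$$\mathbb E_\zeta\operatorname{tr}Z^p=\sum_{s=0}^{p-1}\mathbb E_\zeta\sum_j\operatorname{tr}\big(X_j^*Y^sX_jZ^{p-1-s}\big). \tag{4.6}$$

Write the $X_j$ in orthonormal eigenbases of $Y$ and $Z$, with eigenvalues $\eta_u$ and $\eta'_v$, and put $w_{uv}=\sum_j|(X_j)_{uv}|^2$. The row sums of $(w_{uv})$ are at most $\beta$, and its column sums are at most $a$. Let $\theta=s/(p-1)$. Since $\operatorname{tr}Y^{p-1}=\operatorname{tr}Z^{p-1}$, Hölder's inequality bounds the sum over $j$ in (4.6) as follows:

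$$\sum_{u,v}w_{uv}\,\eta_u^s(\eta_v')^{p-1-s}\le\beta^\theta a^{1-\theta}\operatorname{tr}Z^{p-1}\le a\rho^{-\theta}\operatorname{tr}Z^{p-1}.$$

Now $\sum_s\rho^{-s/(p-1)}\le\vartheta$. Also $\mathbb E_\zeta\operatorname{tr}Z^{p-1}\le e\,(\mathbb E_\zeta\operatorname{tr}Z^p)^{1-1/p}$, again by Hölder's inequality. Hence

$$\mathbb E_\zeta\|X\|^{2p}\le\mathbb E_\zeta\operatorname{tr}Z^p\le(e\vartheta a)^p .$$

Finally, $a_0\ge\max(\alpha,p\beta)$, so (4.4) gives $\mathbb P(a\ge xa_0)\le e^{p(1-x)}$ for $x\ge e^2$. Integrating, we obtain $\mathbb Ea^p\le(Ca_0)^p$. □

Let $E_i$ be the $LM\times L$ coordinate matrix of block $i$, and put $P_{ij}=E_i^TPE_j$. The $V_i$ are independent and have mean zero, so

$$G:=\mathbb E\,V^*PV=\operatorname{diag}_k(\sigma_kW),\qquad W=\sum_iA_i^TP_{ii}A_i .$$

In particular, $G$ commutes with $J$. The dependence of Theorem 2 on the block size comes from the next lemma.

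**Lemma 7.** *There is an absolute constant $C_0$ with the following property. If $\tau\ge C_0L_*$ and $B=G+\tau I$, then with probability at least $1-1/M$,*

$$-\tfrac12B\preceq V^*PV-G\preceq\tfrac12B. \tag{4.7}$$

*Proof.* We use Lemma 6 with $p=\lceil6\log M\rceil$ and $\rho=p+\sqrt{2L}$. All dimensions are at most $4M^4\le e^p$. Put $\varepsilon=(L+\rho\Lambda)/\tau$. Since $\vartheta\le C\log M/\log2L$ and $\rho\Lambda\le C(L+\log^2M)$, we have

$$\vartheta^2\varepsilon\le C/C_0. \tag{4.8}$$

In particular, we may assume that $\varepsilon\le1$.

Let $U_i=V_iB^{-1/2}$. For every positive semidefinite $L\times L$ matrix $H$,

$$U_iU_i^*\preceq\frac\Lambda\tau I,\qquad \mathbb E\,U_i^*HU_i\preceq\frac{\|H\|}\tau I,\qquad \sum_i\mathbb E\,U_i^*P_{ii}U_i\preceq I. \tag{4.9}$$

We have $B^{-1/2}(V^*PV-G)B^{-1/2}=\Delta'+\Delta''$, where

$$\Delta'=\sum_i\big(U_i^*P_{ii}U_i-\mathbb E\,U_i^*P_{ii}U_i\big),\qquad \Delta''=\sum_{i\ne j}U_i^*P_{ij}U_j .$$

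Apply (4.5) with $\alpha=1$ and $\beta=\Lambda/\tau\le\varepsilon/p$. If $C_0$ is large, it gives $\mathbb P(\|\Delta'\|\ge1/4)\le e^{-2p}$.

For $\Delta''$ we use decoupling by a random partition [17, Sect. 6.1], followed by repeated use of the Khintchine inequality, an idea that goes back to Haagerup and Pisier [7]. The matrix $\Delta''$ is four times the average, over all sets $\mathcal I$ of blocks, of

$$\Delta_{\mathcal I}=\sum_{i\in\mathcal I}U_i^*F_i,\qquad\text{where}\quad F=\sum_{j\notin\mathcal I}PE_jU_j,\quad F_i=E_i^TF .$$

Fix $\mathcal I$. By (4.9), Lemma 6 applies to $F$ with $\alpha=1$ and $\beta=\Lambda/\tau$. Hence

$$[F]_p\le C\vartheta. \tag{4.10}$$

Next take a polar decomposition $PE_i=O_iP_{ii}^{1/2}$ with $\|O_i\|\le1$. Since $PF=F$,

$$F_i=P_{ii}^{1/2}O_i^TF,\qquad O_i^TF=\sum_{j\notin\mathcal I}H_{ij}U_j,\qquad H_{ij}=O_i^TPE_j .$$

The $L\times L$ matrices $H_{ij}$ satisfy $\sum_jH_{ij}H_{ij}^T\preceq I$. Taking the trace gives $\sum_j\|H_{ij}\|^2\le L$. By (4.9), Lemma 6 applies to $O_i^TF$ with $\alpha=L/\tau$ and $\beta=\Lambda/\tau$. Thus $\eta=\max_i\|O_i^TF\|^2$ satisfies

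$$F_iF_i^*\preceq\eta P_{ii},\qquad (\mathbb E\eta^p)^{1/p}\le CM^{1/p}\vartheta\varepsilon\le C\vartheta\varepsilon. \tag{4.11}$$

Now condition on the times $t_j$ with $j\notin\mathcal I$. The matrices $X_i=F_i^*U_i$, $i\in\mathcal I$, are independent and have mean zero. By (4.9) and (4.11), they satisfy the hypotheses of Lemma 6 with $\alpha=\eta$ and $\beta=\Lambda\|F\|^2/\tau$. We apply that lemma, remove the conditioning, and use (4.10) and (4.11). This gives

$$[\Delta_{\mathcal I}]_p\le C\vartheta\Big((\mathbb E\eta^p)^{1/p}+\frac{\rho\Lambda}\tau[F]_p\Big)\le C\vartheta^2\varepsilon .$$

By the triangle inequality in $L^{2p}$, a bound of the same form holds for $[\Delta'']_p$. For large $C_0$, (4.8) and Markov's inequality give $\mathbb P(\|\Delta''\|\ge1/4)\le e^{-2p}$. Since $2e^{-2p}\le1/M$, the lemma follows. □

From now on we fix

$$\tau=\mu^{-1}+C_0L_*,\qquad B=G+\tau I .$$

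Let $\Pi$ be the spectral projector of $G$ for the interval $[0,\tau]$. It is block diagonal, with blocks $\Pi_k=\Pi_{-k}$ that commute with $W$. Split $g=V^*r$ into $g'=\Pi g$ and $g''=g-g'$, and put

$$\gamma=\tau^{-1/2}\|PVJg'\|+\tau^{1/2}\|B^{-1/2}g''\| .$$

**Lemma 8.** $\mathbb E|g|_\sigma^2\le1/12$ *and* $\mathbb E\gamma^2\le6$.

*Proof.* Put $h_j=A_j^Tr_j$. Then $\sum\|h_j\|^2\le1$ and $g_k=\sqrt{\sigma_k}\sum_j\omega^{-kt_j}h_j$. Hence $\mathbb E|g|_\sigma^2\le\sum\sigma_k^2\le1/12$. Diagonalizing $W$ and using (4.2), we find in the same way that

$$\mathbb E\|B^{-1/2}g''\|^2\le\sup_{w>0}\ \sum_{k:\ \sigma_kw>\tau}\frac{\sigma_k}{\sigma_kw}\le\frac1{\pi\tau}.$$

For the other term, write $PVJg'=\sum_{i,j}v_{ij}$ with

$$v_{ij}=PE_iA_i\sum_k(-\mathrm i\operatorname{sgn}k)\,\sigma_k\,\omega^{k(t_i-t_j)}\,\Pi_kh_j .$$

The terms $k$ and $-k$ cancel in $v_{ii}$. For $i\ne j$, the vector $v_{ij}$ has mean zero in each of $t_i$ and $t_j$ separately. So terms belonging to different unordered pairs are orthogonal in $L^2$, and

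$$\mathbb E\|PVJg'\|^2\le2\sum_{i\ne j}\mathbb E\|v_{ij}\|^2\le2\sum_{j,k}\sigma_k^2\langle W\Pi_kh_j,h_j\rangle\le2\sup_{w>0}\ w\sum_{k:\ \sigma_kw\le\tau}\sigma_k^2 .$$

For $a>0$, (4.2) gives

$$\sum_{k:\ \sigma_k\le a}\sigma_k^2\le2\int_0^\infty\min\Big(a,\frac1{2\pi x}\Big)^2dx=\frac{2a}\pi .$$

Therefore $\mathbb E\|PVJg'\|^2\le2\tau$, and $\mathbb E\gamma^2\le2(2+1)$. □

The last lemma is deterministic.

**Lemma 9.** *If (4.7) holds, then*

$$\|z-g'\|^2\le20\gamma^2+20\min(\tau,\ 49\mu^2\tau^2\gamma^2).$$

*Proof.* By (4.7), every vector $v$ satisfies

$$\|PVv\|\le2\|B^{1/2}v\|,\qquad \|B^{1/2}v\|^2\le2\|PVv\|^2+2\tau\|v\|^2. \tag{4.12}$$

Put

$$\kappa=\|y-r\|,\qquad d=V^*P(y-r),\qquad u=z-g'=g''+d,\qquad h=\gamma+\sqrt\tau\,\kappa .$$

The first inequality in (4.12) gives $\|B^{-1/2}d\|\le2\kappa$, by duality. Hence $\|B^{-1/2}u\|\le2h/\sqrt\tau$, and

$$\|u\|^2\le\|B^{-1/2}u\|\,\|B^{1/2}u\|\le\frac{2h}{\sqrt\tau}\,\|B^{1/2}u\|. \tag{4.13}$$

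By (4.3), $\|PVJz\|=\kappa/\mu\le\tau\kappa$, so $\|PVJu\|\le\sqrt\tau\,h$. Apply the second inequality in (4.12) to $v=Ju$. Since $J$ is unitary and commutes with $B$, we obtain

$$\|B^{1/2}u\|^2\le2\tau h^2+4\sqrt\tau\,h\,\|B^{1/2}u\| .$$

Solving this inequality and returning to (4.13) gives

$$\|B^{1/2}u\|\le5\sqrt\tau\,h,\qquad \|u\|^2\le10h^2\le20\gamma^2+20\tau\kappa^2. \tag{4.14}$$

It remains to bound $\kappa$. By (2.2) and (4.3), we have $\kappa\le1$ and $\kappa^2=\mu\langle g,Jz\rangle$. The matrix $J$ is skew-Hermitian and commutes with $\Pi$, so

$$\begin{aligned}\kappa^2/\mu&=\operatorname{Re}\langle g',Jd\rangle+\operatorname{Re}\langle g'',Ju\rangle\\&\le\|PVJg'\|\,\kappa+\|B^{-1/2}g''\|\,\|B^{1/2}u\|\\&\le6\sqrt\tau\,\gamma\kappa+5\gamma^2 .\end{aligned}$$

Since $\mu\tau\ge1$, it follows that $\kappa^2\le6(\mu\sqrt\tau\,\gamma)\kappa+5(\mu\sqrt\tau\,\gamma)^2$. Thus $\kappa\le7\mu\sqrt\tau\,\gamma$. Inserting the two bounds for $\kappa$ in (4.14) proves the lemma. □

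We now complete the proof of Theorem 2. Since $\sigma_k\le1/2$ and $|g'|_\sigma\le|g|_\sigma$,

$$|z|_\sigma^2\le2|g|_\sigma^2+\|z-g'\|^2 .$$

Where (4.7) holds, we use this inequality with Lemmas 8 and 9. The complementary event has probability at most $1/M$, and on it $|z|_\sigma^2\le M/4$. Hence

$$\mathbb E|z|_\sigma^2\le C\big(1+\min(\tau,\mu^2\tau^2)\big).$$

If $\mu L_*\le1$, then $\mu\tau\le1+C_0$. If $\mu L_*>1$, then $\tau\le(1+C_0)L_*$. Also $\varphi(L_*)\ge1/4$, because $L_*\ge L/4$. In both cases the right side is at most $C\varphi(L_*)$, and Lemma 5 gives (4.1). □

## 5. Discussion

Theorems 1 and 2 together give (1.6). We first record when its two sides have the same order, and what this implies for the relaxation parameter.

**Corollary.** *Assume (1.2) and $0<\lambda<2$.*

(i) *Let $\delta>0$. If $L\ge M^\delta$ or $\lambda\le M^{-\delta}$, then $\mathcal E_{\rm best}$ and $\mathcal E_{\rm rand}$ both lie between $c\,\mu^2M\varphi(L)$ and $C_\delta\,\mu^2M\varphi(L)$, where $C_\delta$ depends only on $\delta$. Without either condition, the same holds with $C\log^8M$ in place of $C_\delta$.*

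(ii) *Let $M\to\infty$, with $L$ and $\lambda$ depending on $M$. Each of $\mathcal E_{\rm best}$ and $\mathcal E_{\rm rand}$ tends to zero if and only if*

$$\lambda=o\big(\min(M^{-1/2},\ M^{-1/4}L^{-1/2})\big). \tag{5.1}$$

*Proof.* The function $\varphi$ is increasing, and $\varphi(aL)\le a^2\varphi(L)$ for $a\ge1$. We always have $L_*\le CL\log^4M$. If $L\ge M^{\delta/2}$, then $L_*\le C_\delta L$. If $L<M^{\delta/2}$ and $\lambda\le M^{-\delta}$, then $\mu L_*\le C_\delta$, so $\varphi(L_*)$ is bounded, while $\varphi(L)\ge1$. This proves (i).

Condition (5.1) is equivalent to $\mu^2M\to0$ and $\mu^4ML^2\to0$. If $\mathcal E_{\rm best}\to0$, then Theorem 1 gives $\mu^2M\to0$. Eventually $\mu^2L\le1$, so $\varphi(L)\ge\mu^2L^2$, and the second limit follows too. Conversely, (5.1) allows us to use (i) with $\delta=1/2$. This gives $\mathcal E_{\rm rand}\le C(\mu^2M+\mu^4ML^2)\to0$. □

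For Kaczmarz's original method with $m\ge3$ normalized equations, (1.6) gives

$$c\,\mu^2m\le\mathcal E_{\rm best}\le\mathcal E_{\rm rand}\le C\mu^2m\min(\log^4m,\ 1+\mu^2\log^8m).$$

Here $1+\mathcal E$ is the factor by which the sum of the squared distances to the hyperplanes exceeds its minimum. Without relaxation, this factor can be of order $m$ for all $m!$ orders at once. Its mean over the orders is never more than $Cm\log^4m$.

The block method of [2] does not require orthonormal rows. For $\lambda\le1$, Theorem 2 remains true if $A_iA_i^T=I$ is weakened to $\|A_i\|\le1$. To see this, let $\Omega$ be block diagonal with

$$\Omega_i=(1-\lambda/2)^{1/2}\big(I-\tfrac\lambda2A_iA_i^T\big)^{-1/2}.$$

Then $(1-\lambda/2)I\preceq\Omega^2\preceq I$ and $\|\Omega_iA_i\|\le1$. In the proof of Lemma 1 take $y=(1-\lambda/2)\Omega^{-1}d$. This yields (2.4) for the scaled pair $(\Omega A,\Omega b)$, to which Sect. 4 applies. If $\tilde x$ is a least squares solution of the scaled system, we obtain

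$$\mathbb E_\pi\|A(x_\pi-\tilde x)\|^2\le C\mu^2M\varphi(L_*)\|r\|^2 .$$

The vector $v=A(\tilde x-A^\dagger b)$ satisfies $\langle\Omega^2v,v\rangle=\langle(\Omega^2-I)r,v\rangle$. So $\|v\|\le\mu\|r\|/2$, and (4.1) follows with a larger constant.

These are worst-case results for a constant relaxation parameter and one visit to each block per cycle. The systems of Sect. 3 have nearly parallel blocks, and a well-conditioned system may tolerate a larger $\lambda$. We do not know whether the logarithmic factor in part (i) of the Corollary is needed when both $L$ and $1/\lambda$ grow more slowly than every power of $M$.
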